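# A Gap-ETH-Tight Approximation Scheme for the Generalized TSP in Grid Clusters and Other Bounded-Density Clusters in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean Generalized Traveling Salesman Problem (GTSP), $n$ points are divided into $k$ clusters, and one looks for a shortest cycle through one point of every cluster. For clusters cut out by the unit grid in the plane, Khachay and Neznakhina gave approximation schemes that are polynomial when $k=O(\log n)$ or $k=n-O(\log n)$. We give a deterministic scheme that takes $O(n)+2^{O(1/\varepsilon)}k$ time for every $k>4$, on a real RAM with the floor function. Under Gap-ETH, the exponent cannot be reduced to $o(1/\varepsilon)$.

The scheme needs neither a grid nor clusters of comparable size. Let the dimension $d\ge2$ be fixed, and suppose that, for every $x>0$, each cube of side $x$ meets at most $\rho$ clusters of size at least $x$. For $k>\rho$, the running time is $O(n)+2^{O(\rho(\log(2\rho)/\varepsilon)^{d-1})}k$. We also show that an exponent $o(\rho/\varepsilon^{d-1})$ would contradict Gap-ETH.

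**Keywords:** Generalized traveling salesman, Grid clusters, Low density, Approximation scheme, Gap-ETH

## 1 Introduction

An instance of the Generalized Traveling Salesman Problem (GTSP) consists of $n$ nodes grouped into clusters $V_1,\dots,V_k$. A solution chooses a node from each cluster and a cyclic order of the chosen nodes. With singleton clusters this is the ordinary TSP, so the problem is NP-hard already in the Euclidean plane. For unrestricted planar clusters it is APX-hard [2]. A polynomial time approximation scheme (PTAS) therefore requires some condition on the clusters.

One such condition is that the clusters are the nonempty cells of the unit grid. For this problem, called EGTSP-$k$-GC, Bhattacharya et al. [3] obtained the ratio $1.5+8\sqrt2+\varepsilon$. Khachay and Neznakhina [14] gave three $(1+\varepsilon)$-approximation algorithms. For $k>4$, their running times are
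$$k^2\,O(1/\varepsilon)^{2k}+O(n),\qquad 2^{O(k)}k^4(\log k)^{O(1/\varepsilon)}+O(n),\qquad (n/k)^kk^3(\log k)^{O(1/\varepsilon)}.$$
They asked whether there is a PTAS for arbitrary $k$.

The existence question is addressed by work on the TSP with neighborhoods. Bodlaender et al. [5] extended Arora's PTAS [1] to disjoint fat regions of comparable size. Chan and Jiang [7], improving on [6], gave a randomized PTAS for fat weakly disjoint regions in doubling metrics. Their class includes grid clusters, but allows only a constant number of size classes. In particular, it does not include disjoint balls of arbitrary radii [10]. For disjoint fat regions of arbitrary sizes in the plane, and for point sets inside such regions, Mitchell [17] proposed a scheme with running time $n^{O(1/\varepsilon)}$. Spirkl [20] pointed out gaps in its analysis and closed some of them.

Much sharper bounds are known for the ordinary TSP in $\mathbb R^d$. Kisfaludi-Bak, Nederlof and Węgrzycki [15] obtained randomized time $2^{O(1/\varepsilon^{d-1})}n\log n$. They also proved this exponent optimal under the Gap Exponential Time Hypothesis (Gap-ETH). Mömke and Zhou [18] removed the factor $\log n$, again with a randomized algorithm.

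In this paper we attain the same bound for the GTSP, deterministically, for clusters of arbitrary sizes and bounded *density*. The density $\rho$ is defined in Section 2; grid clusters have $\rho\le2^d$. For fixed $d\ge2$ and $k>\rho$, our scheme runs in time
$$O(n)+2^{O(\rho(\log(2\rho)/\varepsilon)^{d-1})}\,k$$
on a real RAM with the floor function (Theorem 3). For EGTSP-$k$-GC with $k>4$ this is $O(n)+2^{O(1/\varepsilon)}k$. Under Gap-ETH, the exponent is optimal for fixed $\rho$, and optimal up to the factor $\log^{d-1}(2\rho)$ in general (Theorem 4). For bounded-density clusters of arbitrary sizes, we know of no earlier scheme with running time $f(\varepsilon)n^{O(1)}$ in the plane, and of no earlier PTAS for $d\ge3$.

Several ingredients come from earlier work. Portals and patching are due to Arora [1]. Adapting the portals to the local sparsity of the tour, and combining this with the rank-based method of [4], are ideas of [15]. Remembering a few of the clusters that cross a cut and paying for the others goes back to [17]. Charging large clusters to nearby smaller ones is familiar from [2, 11].

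Our main addition is a measure of the length of a network at a given resolution. It controls both the portals and the clusters split by a cut. Its increments telescope over the scales, in the spirit of Jones's multiscale analysis of curves [13]. We also let the precision of a box grow with its scale, which keeps the running time linear and removes the need for a random shift.

Section 2 gives the definitions. Section 3 develops the scheme, and Section 4 proves the lower bounds. Section 5 lists the remaining questions.

## 2 Problem statement

Fix $d\ge2$. Constants in asymptotic notation depend only on $d$, and logarithms are binary. We use the real RAM with square roots and the floor function.

Lengths of segments and graphs are Euclidean, while *distance* means $\ell_\infty$-distance. Boxes and cubes are closed and axis-parallel. For a cube $Z$, we write $cZ$ for the concentric cube with $c$ times its side. A box $\prod[a_i,b_i]$ *owns* the points of $\prod[a_i,b_i)$.

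An instance consists of nonempty clusters $V_1,\dots,V_k$ with $n$ nodes in total. Nodes are points of $\mathbb R^d$, and nodes of different clusters may coincide. A *tour* is a cycle through one node of each cluster, and $\mathrm{OPT}$ is the minimum length of a tour. Any connected multigraph with even degrees that visits all clusters can be shortcut to a tour. The *size* of a cluster is the largest distance between two of its nodes.

**Definition 1** (cf. [21]). An instance has *density at most $\rho$* if, for every $x>0$, each cube of side $x$ contains nodes of at most $\rho$ clusters of size at least $x$. An integer $\rho\ge1$ with this property is given with the input.

*Grid clusters* are the nonempty sets of nodes owned by the cubes of the integer grid. Their sizes are less than 1, so their density is at most $2^d$.

Clusters lying in pairwise disjoint balls have density $O(1)$, whatever the radii. Indeed, a ball of diameter at least $x$ that meets a cube $Z$ of side $x$ occupies a constant fraction of $3Z$. The same argument applies to disjoint convex bodies with a bounded ratio of diameter to inradius.

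The Held–Karp recursion [12], with the set of visited clusters and the last node as its state, solves the GTSP exactly in time $2^kn^{O(1)}$. This settles the case $k\le\rho$, so in Section 3 we assume $k>\rho$.

## 3 Scheme for an arbitrary number of clusters

We assume that $\varepsilon$ is smaller than a suitable constant and prove the ratio $1+O(\varepsilon)$. Dividing $\varepsilon$ by a constant then gives the ratio $1+\varepsilon$.

### 3.1 Rounding the instance

Let $V_1$ be a cluster of the smallest size. Its size is at most $\mathrm{OPT}$. Otherwise a cube of that side containing an optimal tour would show that $k\le\rho$.

Fix $a\in V_1$. In each cluster, choose as its *base node* a node nearest to $a$ in the Euclidean norm. Let $D$ be the radius of the smallest cube $Z$ centered at $a$ that contains $V_1$ and all base nodes. Then $D=O(\mathrm{OPT})$. The case $D=0$ is trivial, so let $D>0$.

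At most $\rho$ clusters have size at least $2D$, and all other clusters lie in $3Z$. Consider a maximal run of nodes outside $3Z$ in an optimal tour. It has at most $\rho$ nodes, and its two neighbors on the tour lie in $3Z$. Replacing the run by base nodes would join these neighbors by a path of length at most $6\sqrt d(\rho+1)D$. By optimality, the original path is no longer. Hence an optimal tour stays within distance $15d\rho D$ of $a$. We delete all nodes farther away, which preserves $\mathrm{OPT}$ and the density bound.

Let $B_0$ be the cube centered at $a$ with side $L=60d\rho D=O(\rho\,\mathrm{OPT})$. *Cells* are the cubes of the dyadic subdivision of $B_0$, extended periodically to $\mathbb R^d$. An optimal tour can be covered by $O(1+\mathrm{OPT}/x)$ cubes of side $x$. So, for $0<x\le L$,
$$\#\{\text{clusters of size}\ge x\}=O(\rho(1+\mathrm{OPT}/x))=O(\rho^2\,\mathrm{OPT}/x).\tag{1}$$

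For $x=L/2^i$, let $\nu(x)$ be the number of cells of side $x$ that own a base node, and put $M=\max_x x\nu(x)$. Clearly $L\le M\le kL$. The base node of a cluster of size less than $x$ is within distance $x$ of an optimal tour. Together with (1), this gives $M=O(\rho^2\mathrm{OPT})$.

As the unit of length we take the largest number $L/2^J$ that does not exceed $\varepsilon M/(\rho^2k)$. After a translation, $B_0=[0,2^J]^d$, and
$$k=O(\varepsilon\,\mathrm{OPT}),\qquad 1/\varepsilon\le 2^J\le M\le 2\rho^2k/\varepsilon.\tag{2}$$
A cell of side $2^j$ has *level* $j$; negative levels are allowed. For $j\ge-1$ put
$$m_j=\lceil\log(\rho^2/\varepsilon)+3\log(j+5)\rceil,\qquad \gamma_j=2^{j-m_j}.$$
Then $m_j\ge6$ and $m_{j+1}-m_j\in\{0,1\}$, so $\gamma_j$ is nondecreasing. Moreover,
$$\sum_{j\ge0}(j+1)2^{-m_j}=O(\varepsilon/\rho^2),\qquad \gamma_J=O(\varepsilon\,\mathrm{OPT}),\tag{3}$$
$$m_i\le m_j+1+3\log(1+i-j)\quad\text{for } i\ge j.\tag{4}$$

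The *level of a cluster* is the least integer $\lambda\ge0$ such that its size is at most $2^\lambda$. We now round the instance in three steps, without recomputing the levels.

1. In each cluster of level 0, keep only the base node.
2. In each cluster of level $\lambda\ge1$, keep one node from every cell of side $\gamma_\lambda$ that owns one. The base node is among those kept.
3. Round all coordinates down to integers, and keep one copy of each repeated level-0 cluster.

A cluster of level $\lambda$ still has size at most $2^\lambda$, and it now has $2^{O(m_\lambda)}$ nodes. By (1) and (3), step 2 lengthens an optimal tour by $\sum_\lambda O(\rho^2\mathrm{OPT}\,2^{-\lambda}\gamma_\lambda)=O(\varepsilon\,\mathrm{OPT})$. Performing or undoing steps 1 and 3 costs $O(k)=O(\varepsilon\,\mathrm{OPT})$.

Next we count the cells of level $j\ge0$ that own a node. Clusters of level at most $j$ occupy $O(\nu(2^j))=O(M/2^j)$ of them. By the density bound, there are $O(\rho M/2^\lambda)$ clusters of level $\lambda\ge1$. So, by (2) and (4), the clusters of level above $j$ have
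$$\sum_{\lambda>j}O(\rho M/2^\lambda)\,2^{O(m_\lambda)}\le 2^{O(m_j)}k/2^j$$
nodes in total.

To compute $M$, only the values $x\ge L/k$ matter. Snap copies of the base nodes to a dyadic grid with $\Theta(k)$ positions per axis, and radix-sort them in quadtree order. All values $\nu(x)$ can be read off from the levels at which consecutive points separate. With lookup tables for the bit operations this takes $O(k)$ time (cf. [8]). The levels of the clusters are also found by table lookup, and step 2 uses one array per cluster. We have obtained the following.

**Lemma 1.** *The rounded instance can be computed in time $O(n)+(\rho/\varepsilon)^{O(1)}k$, and it has these properties.*

*(i) Its optimum is $(1\pm O(\varepsilon))\mathrm{OPT}$. Each of its tours yields a tour of the original instance that is longer by at most $O(\varepsilon\,\mathrm{OPT})$.*

*(ii) For $j\ge0$, a cube of side $2^j$ contains nodes of $O(\rho)$ clusters of level at least $j$.*

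*(iii) For $0\le j\le J$, at most $2^{O(m_j)}k/2^j$ cells of level $j$ own a node.*

Here (ii) follows from Definition 1, because nodes move by distance less than 1 and the level-0 clusters are distinct integer points.

From now on we work with the rounded instance. For the analysis, fix an optimal tour $T$ of it, and let $v(V)$ be the node that $T$ chooses in the cluster $V$.

### 3.2 Bundles and penalties

For a cell $Q$ of level $\lambda$, the level-$\lambda$ clusters whose base nodes are owned by $Q$, if there are any, form a *bundle* $\beta$ of level $\lambda$. It contains $O(\rho)$ clusters. Choose one of them as the *leader*, and call its base node the *anchor* $a_\beta$. Every node of the bundle is within distance $2\cdot2^\lambda$ of $a_\beta$.

The bundle is *isolated* if $9Q$ owns no anchor of a bundle of lower level. Leaders of isolated bundles are *mandatory*, and all other clusters are *optional*. Let $\tau_\beta$ be a shortest tour of the clusters of $\beta$ alone. The *penalty* of $\beta$ is
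$$\pi_\beta=\operatorname{len}(\tau_\beta)+26d\,2^\lambda .$$

**Lemma 2.** *Let $H$ be a connected multigraph with even degrees that visits all mandatory clusters. Let $\mathcal F$ be a set of bundles containing every cluster that $H$ misses. Then $H$ and the tours $\tau_\beta$ can be combined into a tour of length at most $\operatorname{len}(H)+\sum_{\beta\in\mathcal F}\pi_\beta$.*

*Proof.* A non-isolated bundle of level $\lambda$ has a lower-level anchor within distance $5\cdot2^\lambda$ of its own. Iterating, any bundle $\beta$ of level $\lambda$ has an isolated bundle of level at most $\lambda$ whose anchor is within $10\cdot2^\lambda$ of $a_\beta$. The graph $H$ visits the leader of that bundle, at a node within distance $13\cdot2^\lambda$ of each node of $\tau_\beta$. Attach $\tau_\beta$ there by a doubled edge. Do this for all $\beta\in\mathcal F$ and shortcut. ∎

The *spike* of an isolated bundle $\beta$ with leader $V$ is the segment from $v(V)$ to $a_\beta$.

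**Lemma 3.** *The spikes have total length $O(\mathrm{OPT})$.*

*Proof.* For an isolated bundle $\beta$ of level $\lambda$ with leader $V$, let $Z_\beta$ be the cube of radius $2^\lambda$ around $v(V)$. All its points are within distance $2\cdot2^\lambda$ of $a_\beta$. Anchors of lower level are at distance at least $4\cdot2^\lambda$ from $a_\beta$, so cubes of different levels are disjoint. A point lies in $O(1)$ cubes of the same level.

The tour $T$ has length at least $\min(2^\lambda,\operatorname{len}T)$ inside $Z_\beta$. The spike has length $O(\min(2^\lambda,\mathrm{OPT}))$, since its ends belong to $V$ and are within distance $O(\mathrm{OPT})$ of $a$. Summing over $\beta$ proves the claim. ∎

### 3.3 Boxes and layouts

Let $r=2^s$ be the least power of two with $r\ge\log(2\rho)/\varepsilon$. Put
$$K_j=C(r^{d-1}+m_j),$$
where $C$ is a sufficiently large constant.

A box has *level* $j$ if its longest side lies in $(2^{j-1},2^j]$. A box $B\subseteq B_0$ of level $j\ge-1$ is *regular* if its corners lie in $\gamma_j\mathbb Z^d$ and its sides differ by a factor of at most 3. It is a *leaf* if $j\le0$ or if it owns no node. All nodes owned by a leaf $B$ lie at a single point, denoted $z_B$.

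For a regular box $B$ that is not a leaf, fix a longest side. A *cut* of $B$ is its section by a hyperplane perpendicular to that side, in the middle third, at a coordinate divisible by $\gamma_j$. There are $\Theta(2^{m_j})$ cuts, and each divides $B$ into two regular boxes. A *box tree* is obtained by cutting $B_0$ recursively until only leaves remain.

We now describe the information kept for a regular box $B$ of level $j$.

**Terminals.** If a cell $Q$ meets a facet or cut $F$, let $c(Q,F)$ be the coordinatewise smallest point of $Q\cap F$. Take a facet $F$ of $B$, a level $t\in[j-m_j,j]$, and a family $\mathcal Q$ of level-$t$ cells that meet $F$. Suppose that these cells, together with their dyadic ancestors of level at most $j$, number at most $K_j$. Then $\{c(Q,F):Q\in\mathcal Q\}$ is a *portal set* of $F$.

A set $S$ of points is *admissible* for $B$ if it is the union of one portal set per facet, possibly empty, and at most one further point of $B\cap\gamma_j\mathbb Z^d$.

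Only $O(1)$ cells of level $j$ meet $B$, and the infinite $2^d$-ary tree has $2^{O(K)}$ subtrees with at most $K$ vertices that contain its root. Hence there are $2^{O(K_j)}$ admissible sets $S$, each with $O(K_j)$ points.

**Clusters.** A bundle of level $\lambda$ is *close* to a facet or cut $F$ if its anchor is within distance $2\cdot2^\lambda$ of $F$. For each facet of $B$, list the close bundles with levels in $[j-m_j,j]$ in order of nonincreasing level. The box $B$ *tracks* the first $K_j$ bundles of each list. It also tracks every bundle of level above $j$ that has a node in $B$.

A set $R$ of clusters is *admissible* for $B$ if the following holds for every bundle $\beta$.

- If $\beta$ is not tracked, then $R\cap\beta=\beta$ when $B$ owns $a_\beta$, and $R\cap\beta=\emptyset$ otherwise.
- If $\beta$ is tracked, then either $R\cap\beta=\beta$, or every cluster of $R\cap\beta$ has a node in $B$.

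By Lemma 1(ii), there are $O(K_j+\rho)$ tracked bundles, and $O(\rho K_j)$ of their clusters have a node in $B$. So an admissible set $R$ is described by $O(\rho K_j)$ bits.

**Definition 2.** A *layout* consists of a box tree, admissible sets $S(B)$ and $R(B)$ for each of its boxes, and, for each leaf $B$, a multigraph $H(B)$ and a set of *paid* bundles. It must satisfy the following conditions.

(i) For a leaf $B$, the vertex set of $H(B)$ is $S(B)$ or $S(B)\cup\{z_B\}$. For every $V\in R(B)$, either $z_B$ is both a node of $V$ and a vertex of $H(B)$, or $V$ is optional and its bundle is paid at $B$. The vertices in $S(B)$ are the *terminals* of $H(B)$.

(ii) If $B$ has children $B_1,B_2$, then $S(B)\subseteq S(B_1)\cup S(B_2)$ and $R(B)\subseteq R(B_1)\cup R(B_2)$. The graph $H(B)$ is obtained from the disjoint union of $H(B_1)$ and $H(B_2)$ by identifying the two terminals at each point of $S(B_1)\cap S(B_2)$. Only the terminals at points of $S(B)$ remain terminals.

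(iii) $S(B_0)$ is a single point, $R(B_0)$ contains all clusters, and $H(B_0)$ is connected with even degrees.

The *cost* of the layout is $\operatorname{len}H(B_0)$ plus the penalties paid at all leaves.

By Lemma 2, a layout yields a tour of length at most its cost.

### 3.4 Existence of a cheap layout

**Theorem 1** (Structure Theorem). *There is a layout of cost $(1+O(\varepsilon))\mathrm{OPT}$.*

The proof needs three lemmas. A *network* is a connected finite union $\Gamma$ of segments. We write $|\Gamma|$ for its length as a point set.

**Lemma 4.** *If $\Gamma$ is a network and $Z$ is a cube, then every finite set $Y\subseteq\Gamma\cap Z$ has a spanning tree of length $O(|\Gamma\cap3Z|)$.*

*Proof.* It suffices to find a network of that length containing $Y$, since doubling and shortcutting then removes the extra points. If $\Gamma\subseteq3Z$, take $\Gamma$. Otherwise each component of $\Gamma\cap3Z$ that meets $Z$ reaches the boundary of $3Z$, so it is at least as long as the side of $Z$. Join these components by segments inside $Z$. ∎

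Fix a network $\Gamma$. For a cell $Q$, let $p(Q)$ be the sum of the measures of the projections of $\Gamma\cap Q$ onto the $d$ coordinate axes. Then $p(Q)$ is at most the sum of $p$ over the children of $Q$. It is also at most $d$ times the side of $Q$, and at most $d\,|\Gamma\cap Q|$.

Let $B$ be a regular box of level $j$, and let $B^+$ be the union of the level-$j$ cells at distance at most $13\cdot2^j$ from $B$. Cells of level $j-g$ are said to have *depth* $g\ge0$. Define
$$\mu_g(B)=\sum\{p(Q): Q\subseteq B^+\text{ has depth }g\}.$$
This is our measure of the length of $\Gamma$ near $B$ at resolution $2^{j-g}$. It is nondecreasing in $g$ and in $\Gamma$, and $\mu_g(B)\le A\,2^{j+(d-1)g}$ for a constant $A\ge1$. We also have
$$\#\{\text{depth-}g\text{ cells meeting }\Gamma\text{ at distance}\le11\cdot2^j\text{ from }B\}=O(1+2^{g-j}\mu_g(B)).\tag{5}$$
Indeed, only $O(1)$ such cells $Q$ satisfy $\Gamma\subseteq3Q$. For each of the others, $\Gamma$ contains an arc in $3Q$ from $Q$ to the boundary of $3Q$. So the values of $p$ on the $3^d$ cells forming $3Q\subseteq B^+$ sum to at least $2^{j-g}$.

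Put $g^*=\max(0,\,s-|g-s|)$. Call the depth $g$ *heavy* for $B$ if
$$\mu_g(B)>2A\,2^{j+(d-1)g^*}.$$
No depth $g\le s$ is heavy, since then $g^*=g$. If $g$ is heavy, then so is $g+1$.

Let $q=\lceil\log\rho\rceil$, and let $\pi(B)$ be the total penalty of the bundles of level below $j$ with anchors in $B^+$. Define
$$\operatorname{err}(B,\Gamma)=\sum_{g\text{ heavy}}2^{-g}\mu_{g+q}(B)+2^{-m_j}\bigl(|\Gamma\cap B^+|+\pi(B)\bigr).$$
This quantity is finite and nondecreasing in $\Gamma$.

**Lemma 5.** *For every box tree and every network $\Gamma$, the sum of $\operatorname{err}(B,\Gamma)$ over the non-leaf boxes is $O(\varepsilon)(|\Gamma|+\mathrm{OPT})$.*

*Proof.* Regular boxes of level $j$ have volume $\Theta(2^{jd})$, and a child has at most $2/3$ of the volume of its parent. So every root-to-leaf path contains $O(1)$ boxes of level $j$. Comparing volumes, each level-$j$ cell lies in $B^+$ for $O(1)$ level-$j$ boxes $B$ of the tree.

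Let $U_t$ be the sum of $p$ over all cells of level $t$. Then $0\le U_t\le U_{t-1}=O(|\Gamma|)$. Fix $g>s$. If $g$ is heavy for $B$, then $\mu_{g+q}(B)\ge2\mu_{g^*}(B)$, and therefore
$$\mu_{g+q}(B)\le2\bigl(\mu_{g+q}(B)-\mu_{g^*}(B)\bigr).$$
The difference on the right is a sum of nonnegative contributions of the level-$j$ cells in $B^+$. Its sum over the boxes of level $j$ is thus $O(U_{j-g-q}-U_{j-g^*})$. The sum over $j$ telescopes to $O((g+q-g^*)|\Gamma|)$. Since $g-g^*\le2(g-s)$, the heavy depths contribute
$$O(|\Gamma|)\sum_{g>s}2^{-g}\bigl(q+2(g-s)\bigr)=O\bigl((q+1)|\Gamma|/r\bigr)=O(\varepsilon|\Gamma|).$$

A bundle of level $\lambda$ has penalty $O(2^\lambda)$ per cluster. By (1) and (2), the penalties of any one level sum to $O(\rho^2\mathrm{OPT})$. So the remaining terms contribute $\sum_j2^{-m_j}O(|\Gamma|+j\rho^2\mathrm{OPT})$, and (3) completes the proof. ∎

The next lemma chooses one cut. Let $\Gamma\supseteq T$, and let $B$ be a non-leaf regular box of level $j$. Let $h\le m_j$ be the largest depth in $[0,m_j]$ that is not heavy. For a cut $F$, let $n_g(F)$ be the number of depth-$g$ cells that meet $\Gamma$ and are at distance at most $3\cdot2^{j-g}$ from $F$. We say that $F$ *freezes* the bundles of level below $j-h$ that are close to $F$.

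**Lemma 6.** *Some cut $F$ of $B$ has the following properties.*

*(i) $\sum_{g\le h}n_g(F)=O(r^{d-1}+m_j)$.*

*(ii) The bundles frozen by $F$ have total penalty $O(\operatorname{err}(B,\Gamma))$.*

*(iii) For every finite $Y\subseteq\Gamma\cap F$ there is a graph $\Phi$ drawn in $F$, of length $O(\operatorname{err}(B,\Gamma))$, whose vertex set contains $Y$. Each component of $\Phi$ has a vertex in $Y$ and a* portal, *that is, a vertex $c(Q,F)$ where $Q$ is a depth-$h$ cell meeting $Y$.*

*Proof.* Choose $F$ uniformly among the cuts, and write $\mu_g=\mu_g(B)$. For $g\le m_j$, a given set of diameter $O(2^{j-g})$ is within distance $O(2^{j-g})$ of $F$ with probability $O(2^{-g})$. By (5),
$$\mathbb E\,n_g(F)=O(2^{-g}+2^{-j}\mu_g).\tag{6}$$
For $g\le h$ this is $O(2^{(d-1)g^*})$. So the sum in (i) has expectation $O(r^{d-1}+m_j)$.

*The graph $\Phi$.* Assign each point of $Y$ to a depth-$m_j$ cell containing it. Call these cells and their ancestors *used*. In each used cell $Q$ of depth $m_j$, span the assigned points by Lemma 4, and join one of them to $c(Q,F)$. For each used cell $Q$ of depth $g\in(h,m_j]$ with parent $Q'$, join $c(Q,F)$ to $c(Q',F)$. Identify coinciding vertices. The components are as required in (iii), and for every $Y$ the length is $O(W(F))$, where
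$$W(F)=\sum_{h<g\le m_j}2^{j-g}n_g(F)+\sum_{\substack{Q\text{ of depth }m_j\\ Q\cap\Gamma\cap F\ne\emptyset}}\bigl(\gamma_j+|\Gamma\cap3Q|\bigr).$$
The depths $g\in(h,m_j]$ are heavy, so they satisfy $\mu_g\ge2^j$. By (6), the first sum has expectation $O(\sum_{g\text{ heavy}}2^{-g}\mu_g)$.

In the second sum, $|\Gamma\cap3Q|\ge\min(\gamma_j,|\Gamma|)=\Omega(\gamma_j)$. Here we use (3) and the bound $|\Gamma|\ge\operatorname{len}(T)/2$, which holds because $T$ is optimal. Each cell enters this sum with probability $O(2^{-m_j})$, so its expectation is $O(2^{-m_j}|\Gamma\cap B^+|)$. Thus $\mathbb E\,W(F)=O(\operatorname{err}(B,\Gamma))$.

*The penalties.* A bundle of level below $j-m_j$ is close to $F$ with probability $O(2^{-m_j})$. These bundles contribute $O(2^{-m_j}\pi(B))$ in expectation.

Now let $h<g\le m_j$, $x=2^{j-g}$ and $y=x/2^q$. Consider the bundles of level $j-g$ whose anchors are within distance $2x$ of $B$. The tour $T$ passes within distance $x$ of each such anchor, so by (5) there are $O(1+\mu_g/x)$ of them.

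Let $\Gamma'$ be the union of the one-dimensional edges of all cells of side $y$ that meet $\Gamma$. It is a network, because intersecting cells of equal side share a corner. Take one of our bundles $\beta$. Move each node $v(V)$, $V\in\beta$, to a corner of a side-$y$ cell containing it. The total displacement is $O(\rho y)=O(x)$. The new points lie in $\Gamma'\cap Z$, where $Z$ is the cube of radius $3x$ around $a_\beta$. Lemma 4, applied to $\Gamma'$, gives
$$\pi_\beta=O\bigl(x+y\cdot\#\{\text{side-}y\text{ cells meeting both }\Gamma\text{ and }3Z\}\bigr).$$
These cells are within distance $11x$ of $B$, and each is counted for $O(1)$ bundles of this level. By (5), the penalties of our bundles sum to $O(x+\mu_{g+q})=O(\mu_{g+q})$. Each of them is close to $F$ with probability $O(2^{-g})$. Hence the frozen bundles have expected total penalty $O(\operatorname{err}(B,\Gamma))$.

By Markov's inequality, there is a cut for which the sum in (i), the value $W(F)$ and the frozen penalty are each at most four times their expectation. ∎

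*Proof of Theorem 1.* We construct the box tree, then the sets $R(B)$, and finally the graphs.

**Step 1: the box tree.** Choose $o\in B_0\cap\gamma_J\mathbb Z^d$ within distance $\gamma_J$ of a vertex of $T$, and let $e_o$ be the segment joining them. Let $\mathcal N(B_0)$ be the geometric graph formed by $T$, $e_o$ and all spikes. Initialize $\Gamma$ as the union of its edges. By Lemma 3, $|\Gamma|=O(\mathrm{OPT})$.

Process the non-leaf boxes $B$ from the top down, as follows.

- Choose the cut $F$ by Lemma 6 for the current network, which we denote by $\Gamma_B$.
- Subdivide the edges of $\mathcal N(B)$ that cross $F$. Let $Y$ be the set of vertices on $F$, and take the graph $\Phi$ of Lemma 6(iii).
- For each child $B_i$, let $\mathcal N(B_i)$ consist of $\Phi$ and the vertices and edges of $\mathcal N(B)$ that lie in $B_i$.
- Add $\Phi$ to $\Gamma$, which remains connected.

Let $\Gamma_\infty$ be the final network and $\Xi=\sum_B\operatorname{err}(B,\Gamma_B)$. Then $|\Gamma_\infty|=O(\mathrm{OPT}+\Xi)$. Monotonicity and Lemma 5 give
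$$\Xi\le\sum_B\operatorname{err}(B,\Gamma_\infty)=O(\varepsilon)(\mathrm{OPT}+\Xi).$$
Since $\varepsilon$ is small, $\Xi=O(\varepsilon\,\mathrm{OPT})$. Call a bundle *frozen* if some cut of the tree freezes it. The total length of the graphs $\Phi$ and the total penalty of the frozen bundles are both $O(\varepsilon\,\mathrm{OPT})$.

We record one consequence of Lemma 6(i). Let $B$ have level $j$, and let an ancestor of level $i\ge j$ have the cut $F$ and the depth parameter $h$. Then
$$i-h\ge j-m_j,\qquad\text{and}\qquad i-h\le j\ \Longrightarrow\ \sum_{g\le h}n_g(F)=O(r^{d-1}+m_j).\tag{7}$$
The first claim holds because $h\le m_i$ and $\gamma_i\ge\gamma_j$. For the second, $i-j\le m_i$, so (4) gives $m_i=O(m_j)$.

**Step 2: the sets $R(B)$.** For a cluster $V$ in a bundle $\beta$, put $w(V)=a_\beta$ if $\beta$ is frozen, and $w(V)=v(V)$ otherwise. Let $R(B)$ be the set of clusters $V$ such that $B$ owns $w(V)$.

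We check that $R(B)$ is admissible for a box $B$ of level $j$. The condition is immediate for frozen bundles and for tracked bundles. It also holds for untracked bundles of level above $j$, as they have no node in $B$. It remains to consider a non-frozen bundle $\beta$ of level $\lambda\le j$ such that, for some $V\in\beta$, the box $B$ owns exactly one of $v(V)$ and $a_\beta$. We show that such a bundle is tracked.

The segment between these two points lies in the interior of $B_0$ and meets a facet $F'$ of $B$. Hence $F'$ lies in the cut $F$ of an ancestor, say with level $i$ and depth parameter $h$. The bundle $\beta$ is close to both $F'$ and $F$. As it is not frozen, $j\ge\lambda\ge i-h\ge j-m_j$.

Take any bundle of level $\lambda'\in[\lambda,j]$ that is close to $F'$. The tour $T$ visits its leader in a cell counted by $n_{i-\lambda'}(F)$, and each cell arises in this way for $O(1)$ bundles. By (7), there are $O(r^{d-1}+m_j)$ such bundles. This is at most $K_j$ when $C$ is large, so $\beta$ is tracked.

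**Step 3: the graphs.** Start with $S(B_0)=\{o\}$. Let the initial multigraph consist of $T$, two copies of $e_o$, and two copies of the spike of every frozen isolated bundle. A spike is shorter than the penalty of its bundle, so this multigraph has length $(1+O(\varepsilon))\mathrm{OPT}$.

We apply the cuts from the top down and maintain two invariants. First, each undivided box $B$ holds a multigraph that uses only vertices and edges of $\mathcal N(B)$, and has $S(B)$ among its vertices. Second, gluing these multigraphs as in Definition 2(ii) gives a connected graph with even degrees.

Let $H$ be the multigraph of a box $B$ with cut $F$. Subdivide the edges that cross $F$. Let $H_1$ consist of the vertices and edges in $B_1$, and let $H_2$ consist of the vertices in $B_2$ and the remaining edges. Let $\Phi'$ be the union of the components of $\Phi$ that share a vertex with $H$, and let $P$ be its set of portals.

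Choose a set $I$ of edges of $\Phi'$ such that every non-portal vertex of $\Phi'$ has even degree in $H_1+I$. To do so, take a spanning tree of each component, rooted at a portal, and correct the parities from the leaves upward. To both $H_1$ and $H_2$, add the vertices of $\Phi'$, one copy of each edge of $I$, and two copies of every other edge of $\Phi'$. Put
$$S(B_i)=(S(B)\cup P)\cap B_i .$$

A vertex on $F$ outside $S(B)\cup P$ had even degree in $H$, or is new. So both its copies now have even degree. For a vertex on $F$ in $S(B)\cup P$, the two copies are identified, and the degree grows by an even number. The two copies of any vertex on $F$ are joined through a portal, and all new vertices are joined to old ones. So the invariants are preserved. The length grows by at most $4\operatorname{len}\Phi$, which is $O(\varepsilon\,\mathrm{OPT})$ over all cuts.

We check that $S(B)$ is admissible for a box $B$ of level $j$. Apart from $o\in\gamma_j\mathbb Z^d$, it consists of portals on cuts of ancestors. If such a cut $F$ meets $B$, then $F'=F\cap B$ is a facet of $B$, and different cuts give different facets. A portal $c(Q,F)$ that lies in $F'$ equals $c(Q,F')$. By (7), the cells $Q$ have a common level $t=i-h\ge j-m_j$.

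- If $t\le j$, then by (7) these cells and their ancestors up to level $j$ number at most $K_j$.
- If $t>j$, replace each $Q$ by a level-$j$ subcell containing its portal. This gives the same points, using $O(1)$ cells.

Finally, take an Euler tour of the glued graph. Skip every vertex that is neither a terminal of its leaf $B$ nor the vertex $z_B$ of that leaf, and delete any loops. All edges at a skipped vertex belong to one leaf, so each shortcut can be assigned to a single leaf. The glued graph remains connected with even degrees and does not get longer.

Pay for each frozen bundle at the leaf that owns its anchor. To verify Definition 2(i), let $B$ be a leaf and $V\in R(B)$, so that $w(V)=z_B$. If $V$ is optional and its bundle is frozen, that bundle is paid at $B$. Otherwise $w(V)$ is a node of $V$ and a vertex of the initial multigraph, and such a vertex is passed to every box that contains it. We have a layout of cost $(1+O(\varepsilon))\mathrm{OPT}$. ∎

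### 3.5 Dynamic programming

Two partitions of a set $S$ are *compatible* if their finest common coarsening is $\{S\}$. We use the following result. Its algorithm only compares the weights, so they may be real numbers.

**Theorem 2** ([4]). *Given a family $\mathcal A$ of weighted partitions of a nonempty set $S$, one can deterministically find, in time $|\mathcal A|^{O(1)}2^{O(|S|)}$, a subfamily of at most $2^{|S|}$ members with the following property. For every partition $\mathcal P$ of $S$, the minimum weight of a member compatible with $\mathcal P$ is the same in the subfamily as in $\mathcal A$.*

We call this operation *reduction*. For $S=\emptyset$, reduction keeps one cheapest member.

For a regular box $B$, admissible sets $S$ and $R$, and $X\subseteq S$, we keep a table $\mathcal A(B,S,R,X)$. Its entries are *partial layouts* rooted at $B$. They satisfy Definition 2(i)–(ii) with $S(B)=S$ and $R(B)=R$. In addition, the odd-degree vertices of $H(B)$ are exactly the terminals in $X$, and every component of $H(B)$ contains a terminal. An entry is stored as its cost, the partition of $S$ into components, and pointers to the entries from which it was built.

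---

**Algorithm 1** Scheme for clusters of bounded density

**Input:** an instance of density at most $\rho$ with $k>\rho$ clusters, and an accuracy $\varepsilon$.

**Output:** a tour of length $(1+O(\varepsilon))\mathrm{OPT}$.

1. Round the instance. Compute the bundles, the mandatory clusters and the penalties.
2. Process all non-leaf regular boxes and their children in order of increasing volume.
   - If $B$ is a leaf, try all $S$ and $R$ and each of the at most two vertex sets. Discard the choice if a mandatory cluster of $R$ is not visited at $z_B$. Otherwise pay for the bundles of the clusters of $R$ not visited there. Go through the pairs of vertices and insert 0, 1 or 2 edges for each. After each pair, reduce the partitions of the vertex set, separately for each vector of degree parities. Store the results that are partial layouts.
   - If $B$ is not a leaf, try every cut, every pair of entries of the two children, and all $S$ and $R$. Store the combinations that are partial layouts.
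   - Reduce each table of $B$.
3. Take a cheapest entry of $B_0$ with $|S|=1$, $X=\emptyset$ and all clusters in $R$.
4. Convert it to a tour by Lemmas 2 and 1(i).

---

**Accuracy.** The entry chosen in step 3 is a layout. We claim that it costs no more than the layout of Theorem 1. In any layout, every component of $H(B)$ contains a terminal. Otherwise it would be a component of $H(B_0)$ missing the terminal of the root. So every subtree of a layout is a partial layout.

Go through the boxes of the layout of Theorem 1 from the bottom up. At a box $B$, suppose that the subtrees of both children have been replaced by stored entries. Then their combination is generated in step 2. The part of $H(B_0)$ outside $H(B)$ induces a partition $\mathcal P$ of $S(B)$. With any entry of the same table in place of $H(B)$, all degrees remain even, and the whole graph is connected exactly when the partition of the entry is compatible with $\mathcal P$. By Theorem 2, some entry that survives reduction can be substituted at no extra cost. If $S(B)=\emptyset$, the graph $H(B)$ is empty and the cheapest entry will do.

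At a leaf, removing two of three parallel edges affects neither parity nor connectivity. The same substitution argument then applies after each pair of vertices. This proves the claim.

**Running time.** By radix sorting, build the tree of all cells of levels $0,\dots,J$ that own a node, with pointers between adjacent cells of equal level. Each cell stores its bundle, an anchor of the lowest level among those it owns, and the $O(\rho)$ clusters of at least its own level that have a node in it. Lemma 1(iii) bounds the size of this structure.

With it, isolation is tested in constant time per bundle, and the bundles needed in Lemma 2 are found in order of increasing level. The Held–Karp recursion finds $\tau_\beta$ in time $2^{O(\rho+m_\lambda)}$ for a bundle of level $\lambda$.

A level-$j$ cell meets $2^{O(m_j)}$ regular boxes of level $j$, and we index them in an array attached to the cell. So there are at most $2^{O(m_j)}k/2^j$ non-leaf boxes of level $j$. The bundles tracked by a box are found by scanning $2^{O(m_j)}$ nearby cells. The inclusion $R\subseteq R(B_1)\cup R(B_2)$ needs checking only on bundles tracked by one of the three boxes. Hence a box of level $j$, together with its leaf children, takes time $2^{O(\rho K_j)}$. The total time after rounding is
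$$\sum_{j\ge0}2^{O(\rho K_j)}\frac{k}{2^j}\le k\cdot2^{O(\rho r^{d-1})}(\rho/\varepsilon)^{O(\rho)}\sum_{j\ge0}\frac{(j+5)^{O(\rho)}}{2^j}.$$
The last sum is $(2\rho)^{O(\rho)}$, and $\log(2\rho/\varepsilon)=O(r)$. So the total is $2^{O(\rho r^{d-1})}k$, and we arrive at the main result.

**Theorem 3.** *Fix $d\ge2$. For every $\varepsilon\in(0,1)$ and every GTSP instance in $\mathbb R^d$ with $n$ nodes, density at most $\rho$ and $k>\rho$ clusters, a $(1+\varepsilon)$-approximate tour can be found deterministically in time*
$$O(n)+2^{O(\rho(\log(2\rho)/\varepsilon)^{d-1})}\,k.$$

**Corollary 1.** *Fix $d\ge2$.*

1. *For $k>2^d$ grid clusters, a $(1+\varepsilon)$-approximate tour can be found deterministically in time $O(n)+2^{O(1/\varepsilon^{d-1})}k$. For planar EGTSP-$k$-GC with $k>4$, this is $O(n)+2^{O(1/\varepsilon)}k$.*
2. *For arbitrary $k$, the GTSP has a PTAS on instances of density $O(\log n/(\log\log n)^{d-1})$.*
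3. *For $k$ pairwise disjoint closed balls of arbitrary radii, where $k$ exceeds a constant depending on $d$, a $(1+\varepsilon)$-approximate shortest tour visiting all balls can be found deterministically in time $2^{O(1/\varepsilon^{d-1})}k$.*

*Proof.* Items 1 and 2 follow by substitution, using the exact algorithm when $k\le\rho$. For item 3, the estimates of Section 3.1 hold for compact clusters, and rounding makes the clusters finite. The rounding uses only three operations on a ball: finding its point nearest to $a$, computing the size of its intersection with a box, and finding a point of such an intersection if there is one. Each takes constant time. ∎

When $\varepsilon$ is very small compared with $1/k$, one can instead apply the Held–Karp recursion to the rounded instance. For $k>\rho$ this takes time $O(n)+2^k(k/\varepsilon)^{O(1)}$, which replaces the factor $O(1/\varepsilon)^{2k}$ of [14] by $2^k$ times a fixed polynomial.

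## 4 Lower bounds

Gap-ETH [9, 16] asserts the following for some $\eta>0$. Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, it takes time $2^{\Omega(N)}$ to distinguish the case that it is satisfiable from the case that every assignment violates an $\eta$-fraction of the clauses.

Under this hypothesis, the Euclidean TSP in $\mathbb R^d$ has no scheme with running time $2^{o(1/\varepsilon^{d-1})}n^{O(1)}$ [15, Theorem 1.1]. After scaling, the points of a TSP instance lie in distinct grid cells. So this bound carries over to grid clusters. It remains to treat the density.

We use the linear-size reductions from MAX-3SAT to bounded-degree vertex cover [19]. Under Gap-ETH, they give absolute constants $\Delta$ and $\eta'>0$ with the following property. Given a graph $G$ with $N$ vertices and maximum degree at most $\Delta$, and an integer $\kappa$, it takes time $2^{\Omega(N)}$ to distinguish $\operatorname{vc}(G)\le\kappa$ from $\operatorname{vc}(G)\ge\kappa+\eta'N$. Here $\operatorname{vc}$ is the minimum size of a vertex cover.

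Take any integer $t\ge1$ with $t^{d-1}\le N$, and put $b=\lceil N/t^{d-1}\rceil$.

**Routing $G$ in a mesh.** Place the vertices of $G$ on the face $x_d=1$ of the mesh $\{1,\dots,t\}^d$, at most $b$ per point. We route the edges one at a time. For each edge we choose a mesh point $w$ and take a *half-route* from each end $u$ to $w$. It corrects coordinate $d$ first, and then coordinates $1,\dots,d-1$ in order.

A line in direction $d$ carries at most $\Delta b$ half-routes. The line on which coordinate $i<d$ is corrected is determined by $(w_1,\dots,w_{i-1},w_d)$ and $(u_{i+1},\dots,u_{d-1})$. For a fixed value of the second tuple there are $t^i$ such lines, and together they carry at most $\Delta bt^i$ half-routes. So at most a fraction $1/(2d)$ of them already carry $2d\Delta b$ or more half-routes. By the union bound, some $w$ avoids all such lines for both ends of the edge, and we find it by exhaustive search. In the end, each route has $O(t)$ points and each mesh point is visited $O(b)$ times.

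Subdivide each edge by two new vertices for every point of its route, placed at that point. The resulting graph $G'$ has bounded degree and $O(Nt)$ vertices, with $O(b)$ per mesh point. Adjacent vertices lie at equal or adjacent mesh points. Each double subdivision raises the vertex cover number by exactly one. Hence $\operatorname{vc}(G')-\operatorname{vc}(G)$ is a known number.

**The GTSP instance.** Replace each mesh point by a block of $\sigma^d$ points of the lattice $\Lambda=\{1,\dots,\sigma t\}^d$, where $\sigma=\Theta(b^{1/d})$ is even and sufficiently large. Fix an oriented Hamiltonian cycle of $\Lambda$ with unit edges. It exists because the side $\sigma t$ is even.

Give each vertex $u$ of $G'$ its own point of its block, with all coordinates even. Let $y_u$ be the center of a unit lattice square that has the cycle edge leaving this point as a side. In the Euclidean norm, the points $y_u$ are at least 1 apart, and at least $1/\sqrt2$ away from $\Lambda$.

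The clusters are the singletons of $\Lambda$ and the pairs $\{y_u,y_v\}$ for the edges $uv$ of $G'$. Each pair has size $O(\sigma)$, and a cube of side $O(\sigma)$ meets $O(b)$ pairs. So the density is $O(b)$, and $n=O(Nt)$. We claim that
$$\mathrm{OPT}=|\Lambda|+(\sqrt2-1)\operatorname{vc}(G').\tag{8}$$

Inserting the points $y_u$ of a minimum vertex cover into the Hamiltonian cycle attains this length. Conversely, take any tour and shortcut repeated locations. The points $y_u$ on it form a vertex cover. A piece of the tour between consecutive lattice points that contains $i$ points $y_u$ has length at least $1+(\sqrt2-1)i$. This is clear for $i=0$, and for $i\ge1$ the length is at least $\sqrt2+i-1$. Summing over the $|\Lambda|$ pieces proves (8).

Thus $\mathrm{OPT}=O(Nt)$, while the two cases of the vertex cover problem differ in $\mathrm{OPT}$ by $\Omega(N)$. A $(1+\varepsilon)$-approximation with a suitable $\varepsilon=\Theta(1/t)$ distinguishes them. With the density bound $\rho=\Theta(b)$, we have $\rho/\varepsilon^{d-1}=\Theta(N)$ for every choice of $t$. The argument therefore covers the whole range from constant $\varepsilon$ to constant $\rho$.

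**Theorem 4.** *Fix $d\ge2$ and assume Gap-ETH.*

1. *The GTSP in grid clusters has no $(1+\varepsilon)$-approximation scheme with running time $2^{o(1/\varepsilon^{d-1})}n^{O(1)}$. (This is inherited from [15].)*
2. *The GTSP of density at most $\rho$ has no such scheme with running time $2^{o(\rho/\varepsilon^{d-1})}n^{O(1)}$, even if every cluster has at most two nodes.*

## 5 Conclusion

In fixed dimension, the GTSP with $k>2^d$ grid clusters has a deterministic linear-time approximation scheme, and its dependence on $\varepsilon$ is optimal under Gap-ETH. The same holds for clusters of arbitrary sizes and any fixed density $\rho<k$.

For growing $\rho$, the exponents in Theorems 3 and 4 differ by the factor $\log^{d-1}(2\rho)$, and we do not know which of them is the true one. It also remains to be seen whether the scheme extends to doubling metrics, where the coordinate projections used in Section 3.4 are not available.
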